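# The Valley–Cliff Landscape of Greedy Determinant Maximization on Gaussian Data with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral upper bounds for greedy determinant maximization suggest a landscape of success valleys and failure cliffs. We ask whether the actual greedy–optimal gap has such a landscape on typical data, and we compute it. For $n$ Gaussian vectors with an arbitrary covariance and $(\log n)^2\le k\le\sqrt n$, we give an explicit first-order formula for the logarithm of the gap. No assumption is made on the spectrum.

The natural scale is $\sqrt{k\log(n/k)}$. A single spectral slack determines whether the log-gap lies below, at, or above this scale. For eigenvalues $i^{-p}$ there is a transition at $p=1$, with an explicit limiting constant for every $p>1$. Staircase spectra produce any prescribed number of peaks on one matrix. We also show that, with high probability, the gap is at most $n^{O(\sqrt k)}$ for all $k$ simultaneously.

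## 1. Introduction

Determinant maximization asks for the $k\times k$ principal submatrix of a Gram matrix $M$ with the largest determinant. The standard heuristic is greedy pivoting, which repeatedly adds the vector farthest from the span of those already chosen. We write $\mathsf{gap}(M,k)$ for the ratio of the optimal determinant to the greedy one.

Khanna (2026) bounds this ratio using stable-rank windows of the spectrum. The bound is of the form $C^k$ in broad *valleys* and deteriorates at *cliffs*, where the spectrum drops. That paper suggests that greedy can alternate between good and bad performance on one matrix as $k$ varies. However, its landscape is that of an upper bound, and its witness for a cliff is a Hadamard construction due to Engler (1997). Eigenvalues alone cannot force a failure, since greedy is optimal on diagonal matrices. This raises a question:

> If the covariance spectrum is prescribed and the data are otherwise random, does the true gap have valleys and cliffs? Where are they, and how high?

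We answer it for Gaussian data. The covariance determines two functions: a residual energy $\rho(t)$ and a *slack* $w(t)=-\rho(t)/\rho'(t)$. For a flat spectrum in dimension $d$, the slack is $d-t$, the distance to the edge of the window. With $L=\log(n/k)$, we prove that to first order

$$
\log\mathsf{gap}(M,k)\approx 2\sqrt L\left(\sqrt{k\log\min\Big\{1+\frac{k}{w(k)},\sqrt{\frac kL}\Big\}}-\int_0^k\frac{\sqrt{w(t)}}{k-t}\Big(1-\frac{\rho(k)}{\rho(t)}\Big)dt\right).
$$

The first term is what the optimum gains over a random subset. The second is what greedy gains.

### 1.1. Contributions

- **A formula for the landscape.** Theorem 1 determines both gains for every covariance, however ill-conditioned.
- **A criterion for cliffs.** The log-gap exceeds the scale $\sqrt{kL}$ by an unbounded factor exactly when $w(k)/k\to0$ (Corollary 2).
- **A universal guarantee.** With high probability the gap is at most $n^{C\sqrt k}$ at every cardinality (Theorem 3).
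- **Explicit regimes.** We evaluate the formula for polynomial, exponential and staircase spectra.

## 2. Related Work

**Worst-case guarantees.** Çivril and Magdon-Ismail (2009) proved a factorial guarantee for greedy. Di Summa et al. (2015) analyzed greedy after ellipsoidal rounding, and Nikolov (2015) obtained the ratio $e^{k+o(k)}$ by convex programming. Ipsen and Saibaba (2026) study pivoting through submodularity. The closest work is Khanna (2026), which gives $C^k$ bounds in several statistical models and improves on the factorial bound for eigenvalues $i^{-p}$ with $p<1/2$. Its main theorem holds for every matrix. We assume Gaussian data and obtain subexponential, two-sided results.

**Multiple descent.** Dereziński, Khanna and Mahoney (2020) found peaks at spectral drops in the reconstruction error of column subset selection. Our $\rho$ is their expected error for determinantal sampling. It also describes the residuals of non-adaptive random projections (Dereziński, Liang, Liao and Mahoney, 2020). The quantity $1+k/w(k)$ is the variance inflation factor of ridgeless regression; see Bach (2024).

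**Random minors.** Gusakova et al. (2022) study the volume of a single anisotropic random simplex. Cai et al. (2019) and Dong et al. (2026) study extreme eigenvalues over principal submatrices of Wishart and Wigner matrices. We know of no earlier determination of the optimal or the greedy gain for a general covariance.

**Borrowed ideas.** Conditioning through elementary symmetric polynomials is standard in volume sampling (Deshpande and Rademacher, 2010). Our planted second-moment argument follows Mossel et al. (2022). The comparison between the square root of an integral and the integral of a square root also governs the continuous random energy model (Addario-Berry and Maillard, 2020).

## 3. Setup and Notation

**Data.** Let $\Sigma\succ0$ be $d\times d$, with eigenvalues $\lambda_i$. A singular covariance can be restricted to its range. Let $g_1,\dots,g_n$ be independent standard Gaussian vectors, and let $M$ be the Gram matrix of the columns $\Sigma^{1/2}g_i$. The optimal and greedy $k$-sets are $S^\star$ and $S_{\rm gr}$. Ties have probability zero. A fixed $k$-set has expected determinant $Z_k=k!\,e_k(\Sigma)$, where $e_k$ is the elementary symmetric polynomial of the eigenvalues.

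**Residual energy and slack.** Let $A\succeq0$ have rank $r$. For real $0<t<r$, define $\kappa_A(t)>0$ by requiring that

$$Q_A(t)=A\,(A+\kappa_A(t)I)^{-1}$$

have trace $t$. Set

$$
\rho_A=t\kappa_A,\qquad \delta_A=\|Q_A\|_F^2,\qquad \sigma_A=t-\delta_A,\qquad w_A=\frac{t\sigma_A}{\delta_A}.
$$

At $t=r$ we take limits, and we put $\rho_A(t)=0$ for $t>r$. We omit the subscript when $A=\Sigma$.

**Asymptotic regime.** Except in Theorem 3, we let $n\to\infty$ with

$$(\log n)^2\le k\le\min\{d,\sqrt n\}.\tag{1}$$

Both $d$ and $\Sigma$ may depend arbitrarily on $n$. We write $L=\log(n/k)$ and $H=kL$.

## 4. Main Results

The landscape is described by

$$
V=\log\min\Big\{1+\frac k{w(k)},\sqrt{\frac kL}\Big\}=\log\frac{k}{\max\{\sigma(k),\sqrt H\}}
$$

and

$$
\Gamma=\int_0^k\gamma(t)\,dt,\qquad \gamma(t)=\frac{\sqrt{w(t)}}{k-t}\Big(1-\frac{\rho(k)}{\rho(t)}\Big).
$$

### 4.1. The landscape formula

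**Theorem 1 (Optimal and greedy determinants)** *Under (1), for every sequence of covariances,*

$$\log\frac{\det M_{S^\star S^\star}}{Z_k}=2\sqrt{HV}+o_P\big(\sqrt{H(1+V)}\big),\tag{2}$$

$$\log\frac{\det M_{S_{\rm gr}S_{\rm gr}}}{Z_k}=2\Gamma\sqrt L+o_P(\sqrt H).\tag{3}$$

*Consequently, $\log\mathsf{gap}(M,k)=2\sqrt L\,(\sqrt{kV}-\Gamma)+o_P\big(\sqrt{H(1+V)}\big)$.*

**Discussion.** The two terms have a simple interpretation. After $t$ selections, the expected final determinant depends on the next vector through a quadratic form whose Frobenius norm is about $(k-t+w(k))^{-1/2}$. The optimum exploits all these fluctuations jointly, so their variances add.

Greedy loses in two ways. It exploits the fluctuations one at a time, and it maximizes a different quadratic form, the current residual. The number $\gamma(t)$ is the component of the useful form along the one that greedy maximizes. For a flat spectrum the two forms are parallel, so the second loss is caused by anisotropy.

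### 4.2. Valleys and cliffs

**Corollary 2 (Three regimes)** *Assume (1).*

1. *If $w(k)/k\to\infty$, then $\log\mathsf{gap}(M,k)=o_P(\sqrt H)$.*
2. *If $w(k)\asymp k$, then $\log\mathsf{gap}(M,k)\asymp\sqrt H$ with probability tending to one.*
3. *If $w(k)/k\to0$, then $V\to\infty$ and $\log\mathsf{gap}(M,k)=(2+o_P(1))\sqrt{HV}$.*

**Proof** Lemma 12(e) gives $0\le\Gamma\le\int_0^k(x+w(k))^{-1/2}dx\le2\sqrt k$. This proves the first and third claims. In the second case, $V=\int_0^k(x+w(k))^{-1}dx$ for large $n$. Cauchy–Schwarz then gives $\Gamma<\sqrt{kV}$, with a margin of order $\sqrt k$ because $w(k)/k$ stays in a compact subset of $(0,\infty)$. ∎

**Discussion.** Greedy's gain is never more than $(4+o_P(1))\sqrt H$. On Gaussian data, a cliff therefore arises because the optimum rises and greedy does not follow it.

### 4.3. A guarantee for every cardinality

**Theorem 3 (Universal bound)** *There is an absolute constant $C$ such that, for every $\Sigma$ and $n\ge2$, with probability at least $1-C/n$,*

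$$\mathsf{gap}(M,k)\le n^{C\sqrt k}\qquad\text{for all }k\le\min\{n,d\}.$$

**Discussion.** The bound is $e^{o(k)}$ whenever $k\gg(\log n)^2$. In that range, no covariance typically reproduces the exponential failure of Engler's construction.

## 5. Representative Statistical Regimes

### 5.1. Polynomial decay

**Construction.** Let $\lambda_i=i^{-p}$ for a fixed $p>0$. Assume (1) and $d/k\to\infty$.

**Proposition 4** *The ratio $\log\mathsf{gap}(M,k)/\sqrt H$ converges in probability to $0$ if $p\le1$. If $p>1$, it converges to*

$$2\sqrt{\log p}-\frac{2}{\sqrt{p-1}}\int_0^1\frac{\sqrt x\,(1-x^{p-1})}{1-x}\,dx>0.$$

*For $p=2$ the limit is $2\sqrt{\log2}-4/3\approx0.332$.*

**Proof** Write $\kappa(t)=N^{-p}$. The eigenvalues of $Q(t)$ are $q_i=(1+(i/N)^p)^{-1}$.

For $p>1$, Riemann sums give $t\sim N\int_0^\infty(1+x^p)^{-1}dx$ when $t\asymp k$. Integration by parts gives $\sigma(t)=\sum q_i(1-q_i)\sim t/p$. Hence $w(t)\sim t/(p-1)$ and $\rho(k)/\rho(t)\sim(t/k)^{p-1}$. Apply Theorem 1, using Lemma 12(e) for dominated convergence. Positivity follows from Corollary 2.

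For $p\le1$ the integral diverges, so $\sum q_i=k$ forces $N=o(k)$. Only $O_\varepsilon(N)$ of the $q_i$ exceed $\varepsilon$. Thus $\delta(k)=o(k)$ and $w(k)/k\to\infty$. ∎

### 5.2. Exponential decay

**Construction.** Let $\lambda_i=r^i$ for a fixed $r\in(0,1)$, and assume (1).

**Proposition 5** *We have $\log\mathsf{gap}(M,k)=(1+o_P(1))\sqrt{2kL\log(k/L)}$. To first order, this is the largest value over all covariances.*

**Proof** We have $\sigma(k)\le\sum_i\min\{\lambda_i/\kappa,\kappa/\lambda_i\}\le2/(1-r)$. So $V$ takes its maximal value $\frac12\log(k/L)$. ∎

### 5.3. Multiple descent on one matrix

**Construction.** Fix $r$. Let $\Sigma$ have eigenvalues $1,D^{-2},\dots,D^{-2(r-1)}$, each with multiplicity $D$. Take $n=D^3$, with $D\to\infty$ even.

**Proposition 6** *With probability tending to one, for all $i=1,\dots,r$,*

$$\log\mathsf{gap}\big(M,(i-\tfrac12)D\big)\asymp\sqrt{D\log D},\qquad \log\mathsf{gap}(M,iD)\asymp\sqrt D\,\log D.$$

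**Proof** The value $\kappa=D^{-2(i-1)}$ corresponds to $t=(i-\frac12)D+O(1)$ and $\sigma=D/4+O(1)$. The value $\kappa=D^{-2i+1}$ corresponds to $t=iD+O(1)$ and $\sigma=O(1)$. Since $\sigma$ is 1-Lipschitz (Lemma 12), Corollary 2 applies. ∎

## 6. Conclusion and Future Work

**Conclusion.** The true greedy–optimal gap has valleys and cliffs on Gaussian data. Cliffs occur where the slack is small compared with $k$, and Theorem 1 gives their height.

**Future work.**

- **Deep valleys.** When $w(k)\gg k$, we show that the log-gap is $o_P(\sqrt H)$ but do not determine its order.
- **Wider scope.** We have not proved the formula outside (1) or for non-Gaussian data.
- **Other algorithms.** It is open whether an efficient algorithm can obtain a constant fraction of the optimal gain at a cliff.

## Appendix A. Proofs

Write $[X]_g=g^\top Xg-\operatorname{tr}X$, and let $\|X\|$ denote the operator norm. "With high probability" means with probability tending to one. Assumption (1) gives

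$$\log k\le L\le\sqrt k,\qquad\log n\le2L,\qquad\sqrt H\le k^{3/4}.$$

By passing to subsequences, we may assume that $V$ converges in $[0,\infty]$ and that $\delta(k)/k$ converges. Two elementary lemmas used throughout are in Appendix B.

### A.1. Residual covariances

For a set $R$ of $t$ columns, let $P_R$ project onto the orthogonal complement of their span. Put $A_R=\Sigma^{1/2}P_R\Sigma^{1/2}$, which has rank $d-t$. For $t\le l\le d$, define

$$W_l(R)=\det(M_{RR})\,(l-t)!\,e_{l-t}(A_R)/Z_l.$$

Thus $W_l(\emptyset)=1$, and $W_l(R)=\det(M_{RR})/Z_l$ when $t=l$.

For $A\succeq0$ with eigenvalues $a_i$ and an integer $1\le m\le\operatorname{rank}A$, let

$$\pi_i^{(m)}=a_i\,e_{m-1}(a_{-i})/e_m(a),$$

where $a_{-i}$ omits $a_i$. Let $B_A(m)$ have the eigenvectors of $A$ and the eigenvalues $\pi_i^{(m)}/m$. Then $\operatorname{tr}B_A(m)=1$ and $0\preceq B_A(m)\preceq I/m$.

**Lemma 7 (Product formula)** *If $i\notin R$ and $|R|<l$, then*

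$$W_l(R\cup\{i\})/W_l(R)=g_i^\top B_{A_R}(l-|R|)\,g_i.$$

**Proof** Write $A=A_R$ and $g=g_i$. The pivot is $p=g^\top Ag$, and the new residual covariance is $A'=A-Agg^\top A/p$. By the matrix determinant lemma,

$$p\det(I+zA')=\det(I+zA)\;g^\top A(I+zA)^{-1}g.$$

Compare the coefficients of $z^{l-|R|-1}$. ∎

The next lemma recovers spectral information about $A_R$ from rough bounds on the numbers $W_l(R)$. It is deterministic, so it applies to adaptively chosen sets. Put $m_0=\lceil\sqrt H\log^2k\rceil$.

**Lemma 8 (Transfer)** *Let $|R|=t\le k$, $A=A_R$ and $\omega\ge\sqrt H$. Suppose that $\log W_l(R)=O(\omega)$ for all integers $l$ with $t+\sqrt H\le l\le\min\{d,2k\}$.*

*(a) For integers $16\omega\le m\le k-t$,*

$$\delta_A(m)=\frac{m^2}{m+w(t+m)}+O(\omega^{1/3}m^{2/3}).$$

*(b) If $\sigma(k)\ge k^{0.9}$ and $t\ge k-m_0$, then $\delta_A(m_0)=O(\omega/\log k)$.*

*(c) Let $\omega=\sqrt H$ and $h=\lceil k^{7/8}\rceil$. For integers $k/\log k\le m\le k-t$,*

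$$(1-o(1))\rho(t+m+h)\le\rho_A(m)\le(1+o(1))\rho(t+m-h).$$

*In particular, $\rho_A(m)=\rho(t+m)+o(\rho(t))$ if $t>0$.*

**Proof** Let $\Phi_A(m)=\int_0^m\log\rho_A$. By Lemma 12(b),

$$\Phi_A(m)=\Phi(t+m)-\log\det M_{RR}+O(\omega)\tag{4}$$

for integers $\sqrt H\le m\le\min\{d,2k\}-t$. Also $\Phi_A''(x)=1/x-1/\sigma_A(x)$.

(a) Define $\sigma^*$ by

$$\frac1{\sigma^*(x)}=\frac1x+\frac1{\sigma(t+x)}-\frac1{t+x}=\frac1x+\frac1{w(t+x)}.$$

Then $\sigma^*(x)\le\min\{x,\sigma(t+x)\}$, and differentiation shows that $\sigma^*$ is 2-Lipschitz. Put $h=\lceil(\omega m^2)^{1/3}\rceil\le m/2$ and $\Delta=|\sigma_A(m)-\sigma^*(m)|$. The claim is that $\Delta=O(h)$.

If $t+m+h>d$, both $\sigma_A(m)$ and $\sigma^*(m)$ are at most $h$. Otherwise, a second difference of (4) gives

$$\int_{-h}^h(h-|u|)\Big(\frac1{\sigma_A}-\frac1{\sigma^*}\Big)(m+u)\,du=O(\omega).$$

If $\Delta>6h$, then on this window $\sigma_A-\sigma^*$ has constant sign and magnitude at least $\Delta/2$. Both functions are at most $2m$ there. Hence $h^2\Delta/m^2=O(\omega)$, so $\Delta=O(h)$.

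(b) Put $m_1=\lceil k^{0.05}m_0\rceil=o(k^{0.9})$. Take the second difference of (4) at $m_0$, $m_1$ and $2m_1-m_0$. These points are admissible because $d-k\ge\sigma(k)$. On the relevant interval $|\Phi''|\le2k^{-0.9}$, so $\Phi$ contributes $O(m_1^2k^{-0.9})=O(\sqrt H)$. Since $-\Phi_A''(x)\ge\delta_A(x)/x^2$ and $\delta_A$ is nondecreasing,

$$\delta_A(m_0)\int_{m_0}^{m_1}\frac{x-m_0}{x^2}\,dx=O(\omega).$$

The integral is at least $0.05\log k-1$.

(c) Take first differences of (4) with step $h$. Use the monotonicity of $\rho$ and $\rho_A$, and $\omega=o(h)$. The lower bound is trivial if $t+m+h>d$. For the last claim, convexity gives $\rho(t+m-h)-\rho(t+m+h)\le2h\rho(t)/(m-h)$. ∎

### A.2. Proof of Theorem 1: the optimum

Write $W=W_k$. Let $\eta=V^{-1/4}$ if $V\to\infty$, and $\eta=(\log k)^{-1/4}$ otherwise. In both cases $\eta\to0$ and $\eta\ge(\log k)^{-1/4}$. Set

$$\omega=\eta\sqrt H\log k,\qquad m_*=\lceil\sqrt{H/\eta}\,\rceil,\qquad k_*=k-m_*,\qquad\beta_0=\sqrt{H/(1+V)}.$$

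**Step (i): Regular sets.** Call a set *regular* if each of its subsets $R$ satisfies $|\log W_l(R)|\le\omega$ for all $|R|+\sqrt H\le l\le\min\{d,2k\}$.

Take $b=c\eta\sqrt H$ with $c$ small. For such $R$ and $l$, Lemmas 7 and 13(c) give $\log\mathbb E\,W_l(R)^{\pm b}\le Cb^2\log k$. Markov's inequality and a union bound show that a fixed $k$-set $S$ satisfies

$$\mathbb P(S\text{ is not regular})\le\exp(-c'\eta^2H\log k).\tag{5}$$

Since $\log\binom nk\le H+k$ and $\eta^2\log k\to\infty$, all $k$-sets are regular with high probability.

**Step (ii): Sharp moments.** Define

$$v_t=\frac1{k-t+w(k)}\quad(t<k_*),\qquad V_j=\sum_{t<\min\{j,k_*\}}v_t.$$

The $v_t$ increase, so $V_j\le(j/k_*)V_k$. Moreover,

$$V_k=\log\frac{k+w(k)}{m_*+w(k)}+o(1)=V+o(1+V).$$

Indeed, if $\sigma(k)\ge k^{0.9}$, then $m_*=o(w(k))$. Otherwise $V\ge0.1\log k$, and the discrepancy is $O(\log\log k)$.

**Lemma 9** *Let $R\subset S$ with $|R|=j\le k_*$ and $|S|=k$. Uniformly for $1\le a,b=O(\beta_0)$,*

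$$\log\mathbb E\Big[W(R)^a\Big(\frac{W(S)}{W(R)}\Big)^b\mathbf 1_{S\text{ regular}}\Big]=a^2V_j+b^2(V_k-V_j)+o(H),$$

$$\log\mathbb E\Big[\Big(\frac{W(S)}{W(R)}\Big)^b\mathbf 1_{S\text{ regular}}\,\Big|\,(g_i)_{i\in R}\Big]\le b^2(V_k-V_j)+o(H).$$

**Proof** Order $S$ with $R$ first, and let $R_t$ be its prefixes. Put $\xi_t=\log(W(R_{t+1})/W(R_t))$ for $t<k_*$. Put $\xi_{k_*}=\log(W(S)/W(R_{k_*}))$ and $v_{k_*}=0$. We claim that, whenever $R_t$ is regular,

$$\log\mathbb E[e^{b\xi_t}\mid R_t]=b^2v_t+\text{error}_t,\tag{6}$$

where the errors have deterministic bounds that sum to $o(H)$.

*The steps $t<k_*$.* Let $m=k-t$, $A=A_{R_t}$ and $B=B_A(m)$. By Lemma 13(c), the left side of (6) is $b^2\|B\|_F^2$, up to errors that sum to $O(b\log k+b^3/m_*)=o(H)$. By Lemma 12(c), $m^2\|B\|_F^2=\delta_A(m)+O(1)$. It suffices to show that $\sum_t|\|B\|_F^2-v_t|=o(1+V)$.

- The terms with $m>m_0$ sum to $O((\omega/m_0)^{1/3})=o(1)$, by Lemma 8(a).
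- If $\sigma(k)\ge k^{0.9}$, Lemma 8(b) gives $\delta_A(m)=O(\eta\sqrt H)$ for $m\le m_0$. The remaining terms then sum to $O(\eta\sqrt H/m_*+m_0k^{-0.9})=o(1)$.
- If $\sigma(k)<k^{0.9}$, each remaining term is at most $1/m$. They sum to $O(\log\log k)=o(V)$.

*The final block.* Here the left side of (6) is nonnegative by Jensen's inequality. If $\sigma(k)<k^{0.9}$, Lemma 13(c) bounds it by

$$\sum_{m\le m_*}b\log(1+2b/m)=O(\beta_0^2\log\log k)=o(H).$$

Otherwise, put $m=m_*$, $A=A_{R_{k_*}}$, $Q=Q_A(m)$, $\kappa=\kappa_A(m)$ and $\delta_*=\delta_A(m)=O(\eta\sqrt H)$. Let $G$ consist of the last $m$ Gaussian vectors, so that $e^{\xi_{k_*}}=\det(G^\top AG)/(m!\,e_m(A))$. List the eigenvalues $a_i$ of $A$ and $q_i$ of $Q$ in decreasing order. Since $A=\kappa Q^{1/2}(I+A/\kappa)Q^{1/2}$, interlacing and AM–GM give

$$\det(G^\top AG)\le\kappa^m\prod_{i\le m}(1+a_i/\kappa)\cdot\big(\operatorname{tr}(G^\top QG)/m\big)^m.$$

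Now use Lemma 12(b), $\log(1+a_i/\kappa)\ge q_i$ and $\sum_{i\le m}q_i\le\sqrt{m\delta_*}$. We obtain

$$\xi_{k_*}\le O(\log m)+\sqrt{m\delta_*}+\frac1m\sum_{g\in G}[Q]_g.$$

The left side of (6) is therefore $O(b\log m+b\sqrt{m\delta_*}+b^2\delta_*/m)=o(H)$. This proves the claim.

Finally, whenever $R_t$ is not regular, replace $\xi_t$ by an independent $N(0,2v_t)$ variable. Then (6) always holds, and nothing changes when $S$ is regular. Iterated conditioning gives both estimates for the modified variables without the indicator. This proves the upper bounds. For the lower bound, Cauchy–Schwarz and (5) show that the irregular event contributes at most $\exp(O(H)-c'\eta^2H\log k/2)$, which is negligible. ∎

**Step (iii): The upper bound.** Fix $\varepsilon\in(0,1)$ and take $a=b=\sqrt{H/(V_k+\varepsilon)}$ in Lemma 9. By Markov's inequality and a union bound, with high probability

$$\max_S\log W(S)\le\frac{H+b^2V_k+o(H)}b\le2\sqrt{H(V_k+\varepsilon)}+o\big(\sqrt{H(1+V)}\big).$$

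**Step (iv): A truncated weight.** By Lemmas 7 and 13(c), completing any set to size $k$ with independent columns changes $\log W$ by $O_P(\sqrt k)$. Applied to the empty set, this proves the lower bound in (2) when $V\to0$.

Assume from now on that $V$ is bounded away from zero. Define $\beta\asymp\beta_0$ by $\beta^2V_k=(1-\varepsilon)H$. Call a $k$-set $S$ *good* if it is regular and

$$|\log W(R)-2\beta V_{|R|}|\le\zeta H/\beta\tag{7}$$

for $R=S$ and for every $R\subset S$ with $|R|\le k_*$.

Consider the law with density proportional to $W(S)^\beta\mathbf 1_{S\text{ regular}}$. Apply Lemma 9 with $a=(1\pm\zeta/2)\beta$ and $b=\beta$, or with $b=a$ for the case $R=S$. Chernoff's bound shows that each condition (7) fails with probability at most $e^{-\zeta^2H/4+o(H)}$. There are at most $2^k=e^{o(H)}$ conditions. So we may let $\zeta\to0$ slowly and still have

$$\mathbb E[W(S)^\beta\mathbf 1_{\rm good}]=(1-o(1))\,\mathbb E[W(S)^\beta\mathbf 1_{\rm regular}]=e^{\beta^2V_k+o(H)}.\tag{8}$$

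Let $f(S)$ be $W(S)^\beta\mathbf 1_{\rm good}$ divided by its mean.

**Step (v): Overlaps.** Put $\chi_j=\mathbb Ef(S)f(S')$, where $R=S\cap S'$ has size $j$. Then $\chi_j\le\sup\mathbb E[f(S)\mid R]$. For $j\le k_*$, use (7) and the conditional bound in Lemma 9. For $j>k_*$, use (7) for $S$ itself. In both cases

$$\chi_j\le e^{\beta^2V_j+o(H)}\le e^{(1-\varepsilon)jL+o(H)}.$$

A uniformly random $k$-set meets $S$ in $j$ elements with probability $P_j\le\binom kje^{-jL}$. Therefore

$$\epsilon_n:=\sum_{j\ge j_0}P_j\chi_j\to0\tag{9}$$

for some $j_0$ with $m_*\le j_0=o(k)$.

If $V$ is bounded, then $w(k)\ge ck$, so $V_{k-j_0}=V_k-o(1)$. If $V\to\infty$, we show that one can take $j_0=m_*$, which gives $V_{k-j_0}=V_k$. This needs a separate bound for small overlaps.

**Lemma 10** *Let $\beta\ge1$ and $\varphi(R)=\mathbb E[W(S)^\beta\mid R]$ for $R\subset S$. If $|R|=j\le k/2$, then $\mathbb E\varphi(R)^2\le e^{8\beta^2j/k}\varphi(\emptyset)^2$.*

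**Proof** Fix a set $R$, put $m=k-|R|$, and let $N(g)$ be the value of $\varphi^{1/(2\beta)}$ after adding the vector $g$ to $R$. As an $L^{2\beta}$ average of seminorms, $N$ is a seminorm. Also $\varphi(R)=\|N\|_{2\beta}^{2\beta}$.

Given $R$, the variable $W(S)$ is proportional to $\det(G^\top A_RG)$, where $G$ is a $d\times m$ Gaussian matrix. Fix a unit vector $u$. Rotate $G$ on the right so that $G^\top u$ is supported on its first entry. The first column becomes $|z|u+g_\perp$, with $z\sim N(0,I_m)$. The components orthogonal to $u$ remain independent Gaussians.

Remove $g_\perp$ by Jensen's inequality. Then add independent Gaussian multiples of $u$ to the other columns, which leaves the determinant unchanged. This gives

$$\varphi(R)\ge\mathbb E|z|^{2\beta}N(u)^{2\beta}\ge m^\beta N(u)^{2\beta}.$$

Hence $\operatorname{Lip}(N)^2\le\|N\|_{2\beta}^2/m$.

For Gaussian measure and $p\ge q\ge2$, one has $\|N\|_p^2\le\|N\|_q^2+(p-q)\operatorname{Lip}(N)^2$ (Aida and Stroock, 1994). Thus $\mathbb EN^{4\beta}\le(1+2\beta/m)^{2\beta}\varphi(R)^2$. Iterate this over $j$ additions, each with $m\ge k/2$. ∎

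Suppose $V\to\infty$. By Lemma 13(c), $\log\mathbb EW(S)^{2\beta}=O(\beta^2\log k)=o(\eta^2H\log k)$. By (5) and Cauchy–Schwarz, the left side of (8) is then $(1-o(1))\varphi(\emptyset)$. Lemma 10 gives $\chi_j\le2e^{o(jL)}$ for $j\le k/2$. For $j\ge m_*\ge\sqrt k$, we have $P_j\le(ek^2/(jn))^j\le(en^{-1/4})^j$. So (9) holds with $j_0=m_*$.

**Step (vi): Planting.** Let $\bar f$ be the average of $f$ over all $k$-sets. Let $\mathbb P^*$ have density $f([k])$ with respect to $\mathbb P$. By symmetry,

$$\mathbb P^*(\bar f\le x)=\mathbb E[\bar f\,\mathbf 1_{\bar f\le x}]\le x.$$

The sets that meet $[k]$ in at least $j_0$ elements contribute $\epsilon_n$ to $\mathbb E^*\bar f$. Therefore, with $\mathbb P^*$-probability at least $1-2\sqrt{\epsilon_n}$, some good set meets $[k]$ in fewer than $j_0$ elements. By (7), there is then a set $R\subset[n]\setminus[k]$ of size $k-j_0$ with

$$\log W(R)\ge2\beta V_{k-j_0}-\zeta H/\beta=(2-o(1))\sqrt{(1-\varepsilon)HV}.$$

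The existence of such an $R$ depends only on the columns outside $[k]$. These have the same law under $\mathbb P$ and $\mathbb P^*$. So $R$ exists with high probability under $\mathbb P$ as well.

Complete $R$ with the independent columns $1,\dots,j_0$, at a cost of $O_P(\sqrt k)$. Letting $\varepsilon\to0$ proves (2). ∎

### A.3. Proof of Theorem 1: greedy

At step $t=0,\dots,k-1$, let $S_t$ be the current set and $A_t=A_{S_t}$. Let $y_t$ be the selected vector among the $g_i$, and let $p_t=y_t^\top A_ty_t$ be its pivot. An object is *predictable at step $t$* if it is a function of $A_0,\dots,A_t$.

Divide the steps into at most $L^3$ blocks of length at most $\lceil k/L^3\rceil$. Write $s=s(t)$ for the first step in the block of $t$. "For most $t$" means for all but $o(k)$ of the steps under consideration, with high probability. Let $\mu$ be the standard Gaussian measure.

**Lemma 11 (Selection)**

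*(a) If $N_t$ is predictable and $\mu(N_t)\le\epsilon$, then $\mathbb P(y_t\in N_t)\le n\epsilon$.*

*(b) With high probability, $\mu\{g:g^\top A_tg>p_t\}\le Le^{-L}$ for all $t<k$.*

*(c) If each $N_s$ is predictable at step $s$ and $\mu(N_s)\le e^{-L}/L^4$, then $y_t\notin N_{s(t)}$ for most $t$.*

*(d) Let each $T_s$ be invertible and predictable at step $s$. Put*

$$\ell_s(g)=\log|\det T_s|+\tfrac12(|g|^2-|T_sg|^2).$$

*For most $t$, the inequality $(T_sy_t)^\top A_t(T_sy_t)\ge p_t$ implies $\ell_s(y_t)<4\log L$.*

**Proof** Run greedy without the last column. Let $\Delta_t$ be the set of vectors $g$ for which $t$ is the first step of this run with $g^\top A_tg>p_t$. Put $\Delta=\bigcup_{t<k}\Delta_t$.

The full run selects the last column at step $t$ exactly when $g_n\in\Delta_t$, and the two runs agree until then. By symmetry, $\mathbb E\mu(\Delta)=k/n=e^{-L}$. Likewise, for predictable sets,

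$$\mathbb P(y_t\in N_t)=n\,\mathbb E\mu(\Delta_t\cap N_t),$$

where the right side refers to the run without the last column.

This gives (a). Part (b) is Markov's inequality for $\mu(\Delta)$, applied with $n+1$ columns. In (c), the $\Delta_t$ are disjoint, so the expected number of exceptional steps is at most $nL^3e^{-L}/L^4=k/L$.

For (d), fix a block. Let $X$ be the union over this block of the sets

$$\{g\in\Delta_t:\ (T_sg)^\top A_t(T_sg)\ge g^\top A_tg,\ \ \ell_s(g)\ge4\log L\}.$$

Then $T_sX\subset\Delta$, while $\mu(T_sX)=\int_Xe^{\ell_s}d\mu\ge L^4\mu(X)$. The expected number of exceptional steps is again at most $k/L$. ∎

By part (a), we may apply the tail bounds of Lemma 13 to $y_t$, with $u=4\log n$, for $O(n^2)$ predictable matrices simultaneously. We do so without further comment.

For $X\succeq0$, the variable $[X]_g$ has mean zero and bounded kurtosis, so $\mu\{[X]_g\ge0\}\ge c$. Part (b) therefore gives $p_t\ge\operatorname{tr}A_t$ for all $t$.

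**Step (i): Reduction to quadratic forms.** By Lemmas 7 and 13(c), for $t\le l\le\min\{d,2k\}$,

$$|\log W_l(S_t)|\le C\sum_{m\le2k}\big(\sqrt{L/m}+L/m\big)=O(\sqrt H).\tag{10}$$

So Lemma 8 applies to every $S_t$ with $\omega=\sqrt H$.

Fix $\varepsilon>0$. The steps outside $[\varepsilon k,(1-\varepsilon)k]$ contribute $O(\sqrt{\varepsilon H})$ to $\log W(S_{\rm gr})$. By Lemma 12(e), they contribute the same order to $2\Gamma\sqrt L$.

For the other steps, put $Q_t=Q_{A_t}(k-t)$. Then $[Q_t]_{y_t}=O(\sqrt H)$, and Lemma 12(c) gives

$$\log\frac{W(S_{t+1})}{W(S_t)}=\frac{[Q_t]_{y_t}}{k-t}+O_\varepsilon(L/k).\tag{11}$$

In particular, any $o(k)$ of these steps can be ignored.

If $\delta(k)=o(k)$, then $w(k)/k\to\infty$. Lemma 8(a) gives $\|Q_t\|_F^2=o(k)$, so $[Q_t]_{y_t}=o(\sqrt H)$. Also $\Gamma=o(\sqrt k)$, and (3) follows.

Assume therefore that $\delta(k)\ge ck$. By Lemma 12(a), $\delta(t)\ge c\varepsilon^2k$ on our range. Fix a small $\theta<\varepsilon^2$, and split the range into intervals of length between $\theta k/2$ and $\theta k$. Call an interval *gentle* if $\sigma\ge\theta k$ throughout it, and *steep* otherwise. On a steep interval, $\sigma\le2\theta k$. We ignore the $o(k)$ steps whose block crosses an endpoint of an interval.

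**Step (ii): Pivots on a gentle interval.** In Steps (ii)–(iv), constants may depend on $\varepsilon$ and $\theta$. On a gentle interval $w(t)\asymp k$, and $\log\rho$ and $w/k$ are Lipschitz functions of $t/k$. Put $j=\lceil k/\log k\rceil$ and

$$\bar A_t=\kappa_{A_t}(j)\,Q_{A_t}(j)\preceq A_t,\qquad U_t=\bar A_t/\|\bar A_t\|_F.$$

Parts (a) and (c) of Lemma 8 give

$$\operatorname{tr}\bar A_t\sim\rho(t),\qquad\|\bar A_t\|_F^2\sim\frac{\rho(t)^2}{w(t)},\qquad\|U_t\|=O\Big(\frac{\log k}{\sqrt k}\Big)=o(L^{-1/2}).\tag{12}$$

Fix $\alpha\in(0,1)$. The events $[U_t]_g\ge(2-\alpha)\sqrt L$ and $[A_t-\bar A_t]_g\ge0$ are increasing in the squared eigencoordinates of $g$. By Harris's inequality, they are positively correlated. By Lemma 13(d), their intersection has measure larger than $Le^{-L}$. Since $\alpha$ is arbitrary, Lemma 11(b) yields

$$[A_t]_{y_t}=p_t-\operatorname{tr}A_t\ge(2-o(1))\sqrt L\,\|\bar A_t\|_F.\tag{13}$$

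**Step (iii): Large eigenvalues rarely matter.** We have $p_t\ge\operatorname{tr}A_t\ge(1-o(1))\rho(t)$. On the other hand, (10) and Lemma 12(b) give $\sum_t\log(p_t/\rho(t))=O(\sqrt H)=o(k)$ over the interval. Hence

$$p_t\sim\operatorname{tr}A_t\sim\rho(t)\qquad\text{for most }t.$$

The update rule gives $\operatorname{tr}A_t-\operatorname{tr}A_{t+1}=|A_ty_t|^2/p_t$. Sum this between the first and the last such step. Since $\rho'=-\rho/w$,

$$\sum_t\frac{|A_ty_t|^2}{p_t}=(1+o(1))\sum_t\frac{\rho(t)}{w(t)}.$$

By (12) and Lemma 13(a), $|A_ty_t|^2\ge|\bar A_ty_t|^2\sim\rho(t)^2/w(t)$. These lower bounds already account for the whole sum, up to a factor $1+o(1)$. So for most $t$,

$$|(A_t-\bar A_t)y_t|^2\le|A_ty_t|^2-|\bar A_ty_t|^2=o(\|\bar A_t\|_F^2).$$

Apply Lemma 13(b) to $A_t-\bar A_t$ with $z=K\sqrt L/\|\bar A_t\|_F$, for an arbitrarily large constant $K$. It gives $[A_t-\bar A_t]_{y_t}\le o(\sqrt L\,\|\bar A_t\|_F)$ for most $t$. Together with (13),

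$$[U_t]_{y_t}\ge(2-o(1))\sqrt L\qquad\text{for most }t.\tag{14}$$

**Step (iv): The gain on a gentle interval.** Fix $\tau>0$, and let $X_t=U_t\pm\tau Q_t/\sqrt k$. Then $\|X_t\|=o(L^{-1/2})$. Lemma 12(d) gives $\|X_t-X_s\|_F=O(L^{-3/2}\log k)=o(1)$, so $[X_t-X_s]_{y_t}=o(\sqrt L)$.

Apply Lemma 13(a) to $X_s$ with $u=L+4\log L$, and then Lemma 11(c). For most $t$,

$$[X_t]_{y_t}\le(2\|X_t\|_F+o(1))\sqrt L\le\Big(2\pm\frac{2\tau\operatorname{tr}(U_tQ_t)}{\sqrt k}+\tau^2+o(1)\Big)\sqrt L.$$

Subtract (14), use both signs, and let $\tau\to0$. This gives

$$[Q_t]_{y_t}=2\sqrt L\operatorname{tr}(U_tQ_t)+o(\sqrt H).$$

We have $\operatorname{tr}(A_tQ_t)=\operatorname{tr}A_t-\rho_{A_t}(k-t)$ exactly. Also $\operatorname{tr}(A_t-\bar A_t)=o(\rho(t))$ for most $t$. By Lemma 8(c), $\operatorname{tr}(\bar A_tQ_t)=\rho(t)-\rho(k)+o(\rho(t))$. With (12), this shows that

$$[Q_t]_{y_t}=2\sqrt L\,(k-t)\gamma(t)+o(\sqrt H)\qquad\text{for most }t.$$

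By (11), a gentle interval $\mathcal J$ contributes $2\sqrt L\int_{\mathcal J}\gamma+o_P(\sqrt H)$.

**Step (v): Steep intervals contribute little.** Let $j_1=\lceil\theta k\rceil$ and $j_2=\lceil\sqrt\theta k\rceil$. For $t$ in a steep interval, $\sigma(t+x)\le2\theta k+x$. Integrating $(\log\rho)'(x)=1/x-1/\sigma(x)$ gives

$$\rho(t+\sqrt\theta k/2)\le C\sqrt\theta\,\rho(t+2\theta k).$$

By Lemma 8(c), $\rho_{A_s}(j_2)\le C\sqrt\theta\,\rho_{A_t}(j_1)\le C\sqrt\theta\,p_t$.

Let $\Pi$ project onto the eigenvectors of $A_s$ with eigenvalue at least $\kappa_{A_s}(j_2)$. Its rank is at most $2j_2$, and $A_s(I-\Pi)\preceq2\kappa_{A_s}(j_2)Q_{A_s}(j_2)$. So for small $\theta$,

$$y_t^\top A_s(I-\Pi)y_t\le3\rho_{A_s}(j_2)\le p_t/4.$$

Put $\tau=\theta^{1/4}\sqrt{L/k}$ and

$$T_s=I+D=(1+\tau)I-\tau(I-\Pi)(I\pm Q_s).$$

The matrices $A_s$, $\Pi$ and $Q_s$ commute, and $A_t\preceq A_s$. Hence

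$$|A_t^{1/2}T_sy_t|\ge(1+\tau)\sqrt{p_t}-2\tau\sqrt{p_t/4}=\sqrt{p_t}.$$

By Lemma 11(d), $\ell_s(y_t)<4\log L$ for most $t$.

Now $D=\tau\Pi\mp\tau(I-\Pi)Q_s$ satisfies $\|D\|\le\tau$ and $\|D\|_F^2=O(\sqrt\theta L)$. Expanding $\ell_s$ and using Lemma 13(a),

$$\ell_s(y_t)=-[D]_{y_t}-\|D\|_F^2+o(L)=\pm\tau[Q_s]_{y_t}+O(\sqrt\theta L).$$

Using both signs gives $[Q_s]_{y_t}=O(\theta^{1/4}\sqrt H)$ for most $t$. By Lemma 12(d), the same holds for $[Q_t]_{y_t}$.

The steep intervals thus contribute $O_\varepsilon(\theta^{1/4}\sqrt H)$ to the sum of (11). On them $w=O(\theta k)$, so they contribute $O_\varepsilon(\sqrt{\theta H})$ to $2\Gamma\sqrt L$. Letting $\theta\to0$ and then $\varepsilon\to0$ proves (3). ∎

### A.4. Proof of Theorem 3

Lemmas 7, 11(a) and 13(c) do not use (1). The case $k=n$ is trivial, so let $k<n$.

For a fixed $k$-set, $\log\mathbb EW_k(S)^{\sqrt k}\le2k(1+\log k)$. Hence $\log W_k(S)\le C\sqrt k\log n$, except with probability $n^{-k-2}$.

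For greedy, apply Lemma 13(c) with $u=4\log n$ at every step and for every $k$. Except with probability $C/n$,

$$\log W_k(S_{\rm gr})\ge-C\sum_{m\le k}\Big(\sqrt{\frac{\log n}m}+\frac{\log n}m\Big)\ge-C'\sqrt k\log n.$$

A union bound over $k$ and $S$ finishes the proof. ∎

## Appendix B. Additional Lemmas

**Lemma 12 (Spectral calculus)** *Let $A\succeq0$ have rank $r$, and let $1\le m\le r$ be an integer.*

*(a) On $(0,r)$, $(\log\rho_A)'=1/t-1/\sigma_A=-1/w_A$. The function $\sigma_A$ is 1-Lipschitz and at most $\min\{t,r-t\}$. The function $\delta_A$ is nondecreasing, and $\delta_A/t^2$ is nonincreasing. The function $\rho_A$ is convex, nonincreasing and at most $\operatorname{tr}A$.*

*(b) With $\Phi_A(m)=\int_0^m\log\rho_A$, we have $\log(m!\,e_m(A))=\Phi_A(m)+O(\log(m+1))$. For $m<r$ and $\kappa=\kappa_A(m)$,*

$$\Phi_A(m)=\log\det(I+A/\kappa)+m\log(m\kappa/e).$$

*(c) The matrix $mB_A(m)-Q_A(m)$ has trace norm at most $2$.*

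*(d) If $0\preceq A'\preceq A$ and $\operatorname{rank}(A-A')\le h$, then $\|Q_A(m)-Q_{A'}(m')\|_F^2\le2h+|m-m'|$.*

*(e) For $0<t<k$, we have $0\le\gamma(t)\le(k-t+w(k))^{-1/2}$.*

**Proof** Cases with $\kappa=0$ follow by continuity. Let $q_i$ be the nonzero eigenvalues of $Q_A(t)$.

(a) We have $\sigma_A=\sum q_i(1-q_i)$, $(\log\kappa_A)'=-1/\sigma_A$ and $q_i'=q_i(1-q_i)/\sigma_A$. Thus $|\sigma_A'|\le1$. Cauchy–Schwarz gives $\delta_A^2\le t\sum q_i^3$, so

$$0\le\delta_A'=2\Big(\delta_A-\sum q_i^3\Big)\Big/\sigma_A\le2\delta_A/t.$$

Since $w_A=t^2/\delta_A-t$, this gives $w_A'\ge-1$. Hence $\rho_A''=\rho_A(1+w_A')/w_A^2\ge0$. Finally, $\rho_A=\sum a_i(1-q_i)\le\operatorname{tr}A$.

(b) The formula for $\Phi_A$ follows by differentiating in $m$. Let $N$ be a sum of independent Bernoulli variables with means $q_i$, taken at $t=m$. Then $e_m(A)=\kappa^m\det(I+A/\kappa)\,\mathbb P(N=m)$. An integer mean of such a sum is a mode (Darroch, 1964). Chebyshev's inequality then gives $\mathbb P(N=m)\ge c/\sqrt m$. Apply Stirling's formula.

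(c) Newton's inequalities give $\pi_i^{(m-1)}\le\pi_i^{(m)}$, where $\pi^{(0)}=0$. With $\kappa'=e_m/e_{m-1}$, we have $\pi_i^{(m)}=(a_i/\kappa')(1-\pi_i^{(m-1)})$. Therefore

$$\pi_i^{(m-1)}\le\frac{a_i}{a_i+\kappa'}\le\pi_i^{(m)}.$$

So $A(A+\kappa'I)^{-1}$ has trace in $[m-1,m]$. Both $mB_A(m)$ and $Q_A(m)$ dominate it and have trace $m$.

(d) At fixed $\kappa$, replacing $A$ by $A'$ decreases $A(A+\kappa I)^{-1}$ by a positive semidefinite matrix of rank at most $h$ and norm at most one. Readjusting $\kappa$ is then a monotone change, of trace norm at most $h+|m-m'|$. The total difference has norm at most one, so its squared Frobenius norm is at most its trace norm.

(e) Let $x=\operatorname{tr}(Q(t)Q(k))$. Direct subtraction gives

$$\rho(t)-\rho(k)=(\kappa(t)-\kappa(k))\,x,\qquad k-t=\Big(1-\frac{\kappa(k)}{\kappa(t)}\Big)(k-x).$$

Hence $\gamma(t)=\sqrt{w(t)}\,x/(t(k-x))$. Put $a^2=\delta(t)/t$ and $b^2=t\delta(k)/k^2$. Cauchy–Schwarz gives $x\le kab$. Since $(1-a^2)(1-b^2)\le(1-ab)^2$,

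$$\gamma(t)\le\frac{b\sqrt{1-a^2}}{\sqrt t\,(1-ab)}\le\frac{b}{\sqrt{t(1-b^2)}}=(k-t+w(k))^{-1/2}.\qquad∎$$

**Lemma 13 (Gaussian quadratic forms)** *Let $g$ be standard Gaussian, $X$ symmetric and $u\ge1$.*

*(a) $\mathbb P([X]_g>2\|X\|_F\sqrt u+2\|X\|u)\le e^{-u}$.*

*(b) If $X\succeq0$ and $z>0$, then $\mathbb P([X]_g>z|Xg|^2+u/z)\le e^{-u}$.*

*(c) Let $Y=g^\top Bg$, where $\operatorname{tr}B=1$ and $0\preceq B\preceq I/m$ for an integer $m$. Then $|\log Y|\le C(\sqrt{u/m}+u/m)$, except with probability $2e^{-u}$. For $b\ge1$, we have $\log\mathbb EY^b\le b\log(1+2b/m)$. For $1\le b\le m/8$,*

$$\log\mathbb EY^{-b}\le Cb^2/m,\qquad\log\mathbb EY^b=b^2\|B\|_F^2+O(b/m+b^3/m^2).$$

*(d) Suppose $\|X\|_F=1$, $L\to\infty$ and $\|X\|\sqrt L\to0$. For fixed $\alpha\in(0,1)$, eventually*

$$\mathbb P\big([X]_g\ge(2-\alpha)\sqrt L\big)\ge e^{-(1-\alpha/2)L}.$$

**Proof** (a) This is Chernoff's bound with $-x-\frac12\log(1-2x)\le x^2/(1-2|x|)$, as in Laurent and Massart (2000).

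(b) For $x\ge0$ we have $1-2x+2x^2\ge e^{-2x}$. Hence $\mathbb E\exp(z[X]_g-z^2|Xg|^2)\le1$.

(c) The eigenvalue vector of $B$ is a convex combination of vectors with $m$ entries equal to $1/m$ and the rest zero. So $Y$ is dominated by $\chi_m^2/m$ in convex order. The gamma-function formula for chi-square moments gives the two moment inequalities. Convex order also gives $\mathbb P(Y\le x)\le(xe^{1-x})^{m/2}$ for $x\le1$. With (a), this proves the tail bound.

For the expansion, start from $\log\mathbb Ee^{b(Y-1)}=b^2\|B\|_F^2+O(b^3/m^2)$. Let $\mathbb E_b$ denote expectation under the Gaussian law tilted by $e^{bY}$. By Jensen's inequality,

$$0\le\log\mathbb Ee^{b(Y-1)}-\log\mathbb EY^b\le b\,\mathbb E_b(Y-1-\log Y)\le b\,\mathbb E_b\frac{(Y-1)^2}Y.$$

We have $\mathbb E_bY^{-2}=O(1)$ and $\mathbb E_b(Y-1)^4=O((b/m+m^{-1/2})^4)$. Cauchy–Schwarz gives the stated error.

(d) Tilt by $e^{z[X]_g}$ with $z=(1-\alpha/3)\sqrt L$. The logarithm of the normalizing constant is $(1+o(1))z^2$. Under the tilt, $[X]_g$ has mean $(2+o(1))z$ and bounded variance. An interval of constant length around this mean therefore has original probability at least $e^{-(1+o(1))z^2}$. ∎
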